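# On the smallest consistent likelihood penalties in growing sensor networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study which penalties allow likelihood penalization (LP) methods to find the number of sources, almost surely for all large N, when samples and sensors are added to one data set. The data are complex Gaussian with white noise, and a fixed number of sources stay a fixed distance above the detectability threshold. The number of sensors M(N) is any nondecreasing sequence with lim sup M/N < 1 that exceeds the number of sources by at least two. The estimator is the first local maximum of the penalized likelihood. Its penalty exceeds the value attached to the Marchenko-Pastur edge by a margin $\eta_N\to0$, with $N\eta_N$ positive and nondecreasing. We prove that the estimator is consistent if and only if a certain series converges. If M is fixed, or proportional to N with bounded increments, this series is $\sum_N\eta_N\alpha_N$, where $\alpha_N$ is the false alarm probability. We deduce critical penalties in both regimes and between them. In particular, for $M=\lfloor AN^{3/7}(\log N)^{4/7}\rfloor$, the Akaike criterion becomes consistent as A crosses $(9\sqrt3/28)^{4/7}$.**

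## I. Introduction

LP methods estimate the number of sources received by M sensors by charging the log-likelihood of N samples a price for each source. The best known are the AIC and MDL rules of Wax & Kailath [1]. We call an estimator consistent if, with probability one (w.p.1), it is correct for all large N. For fixed M, Zhao et al. [2] proved consistency for prices of larger order than $\log\log N$ and of smaller order than N. For $M/N\to c\in(0,1)$, Vallet et al. [3] proved it for the price $N(b(c)+\eta)$. Here $Nb(c)$ is the likelihood gained by fitting an eigenvalue at the Marchenko-Pastur edge, and the constant $\eta>0$ must be smaller than a quantity depending on the unknown source powers.

This dependence disappears if $\eta$ tends to 0. It is then natural to ask how fast $\eta$ may decrease, and whether one condition governs both regimes and all the growth rates between them. We give such a condition, necessary and sufficient, for complex Gaussian data, a fixed number of detectable sources, and margins with $N\eta_N$ nondecreasing (Theorem 1).

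Several studies are related to this question. Minimal penalties go back to Hannan & Quinn [4], see also Gassiat & van Handel [5]. In the proportional regime, Bai et al. [6], Hu et al. [7] and Chakraborty et al. [8] proved consistency under gap conditions, and [8] also obtains convergence in probability with a vanishing margin. Nadler [9] approximated the false alarm probability of the AIC by the Tracy-Widom law.

The closest probabilistic results are the law of fractional logarithm of Paquette & Zeitouni [10] and its version for nested sample covariance matrices, due to Yang [11]. The latter gives the leading constant in the almost sure upper envelope of the largest eigenvalue, for proportional growth with bounded increments and non-Gaussian entries. For Gaussian entries and the trace-normalized eigenvalue used by LP methods, we obtain an exact test along any growth path. The blocking and second moment scheme is the classical one of the Kolmogorov-Erdős test [12]. The idea of bounding correlations through a chaos expansion comes from noise sensitivity, see Schramm & Steif [13].

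Section II describes the model. Section III establishes the random matrix estimates, and section IV deduces the criterion. Section V computes critical penalties.

## II. Model and statement of the problem

Let $\mathbf A$ be a deterministic matrix with infinitely many rows and $K\ge0$ columns, and let $\mathbf A_M$ denote its first M rows. At time N we observe, with $M=M(N)$,
$$\mathbf Y_N=\mathbf A_M\mathbf\Gamma_N^{1/2}\mathbf S_N+\mathbf V_N .$$
Here $\mathbf V_N$ is the upper left $M\times N$ corner of one infinite array of i.i.d. $\mathcal{CN}(0,\sigma^2)$ variables. The $K\times N$ matrix $\mathbf S_N$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of the noise, and $\mathbf\Gamma_N>0$ is deterministic. We set $c_N=M/N$ and $m=M-K$. The K-th eigenvalue of $\mathbf A_M\mathbf\Gamma_N\mathbf A_M^*$ is denoted by $\lambda_{K,N}$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be the eigenvalues of $\mathbf Y_N\mathbf Y_N^*/N$, and $\bar\lambda_k$ the mean of the last $M-k$ of them. As in [3, eq. (14)], we consider
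$$\hat J_N(k)=\frac1M\sum_{i>k}\log\frac{\hat\lambda_i}{\bar\lambda_k}+P_N(k),\qquad \hat K_N=\min\{k\ge0:\hat J_N(k)>\hat J_N(k+1)\},$$
with $\hat K_N=M-1$ if there is no such k. The price of one more source is $\pi_N(k)=MN(P_N(k)-P_N(k+1))$. A direct computation gives
$$MN\big(\hat J_N(k+1)-\hat J_N(k)\big)=Ng_{M-k}(\hat\lambda_{k+1}/\bar\lambda_k)-\pi_N(k),\tag{1}$$
where $g_n(t)=-\log t-(n-1)\log\frac{n-t}{n-1}$ is increasing on $[1,n)$.

Put $f(t)=t-\log t$ and $b(c)=f((1+\sqrt c)^2)-1$. We make the following assumptions, from some initial time on.

**(A1)** $M(N)$ is nondecreasing, $K+2\le M\le\bar cN$ with $\bar c<1$, and $\mathbf A_M$ has rank K.

**(A2)** If $K\ge1$, then $\liminf(\lambda_{K,N}/\sigma^2-\sqrt{c_N})>0$.

**(A3)** For $k=0,\dots,K$, the prices are deterministic and positive, and $\pi_N(k)=N(b(c_N)+\eta_N)+O(1)$. Here $\eta_N\to0$, and $N\eta_N$ is positive and nondecreasing.

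For an $m\times N$ matrix $\mathbf X$ with i.i.d. $\mathcal{CN}(0,1)$ entries, let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $\mathbf W=\mathbf X\mathbf X^*$. Let $\Theta$ be their mean and $T=\ell_1/\Theta$. We define
$$\alpha_N=\mathbb P\big(g_m(T)\ge b(c_N)+\eta_N\big),\qquad \Delta_N=\log\frac{N\,M(N)}{(N-1)\,M(N-1)} .$$
We will show that consistency is equivalent to
$$\sum_N\alpha_N\min\{1,\,N\eta_N\Delta_N\}<\infty.\tag{2}$$

## III. Random matrix theory results

Throughout, N is large and $2\le m\le\bar cN$. The letters C and c denote positive constants. They depend only on K, $\bar c$ and constants fixed in the hypotheses, including those implied by $O(\cdot)$. We write $y\asymp z$ if $cz\le y\le Cz$.

### A. Pure noise, one matrix size

The variable $m\Theta$ is Gamma$(mN)$, so $\mathbb P(\Theta\ge N)\ge1/3$. It is independent of $\mathbf X/\|\mathbf X\|_F$, hence of T.

For $0\le\nu=O(\sqrt N)$, define $x=x(m,N,\nu)$, $\alpha=\alpha(m,N,\nu)$ and u by
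$$Ng_m(x/N)=Nb\Big(\frac{m+K}N\Big)+\nu,\qquad \alpha=e^{-u}=\mathbb P(NT\ge x).$$
Thus $\nu$ plays the role of $N\eta_N$. Let $a=N-m$, $x_*=(\sqrt m+\sqrt N)^2$ and $\xi=x-x_*$.

We have $b(0)=0$, $3/2\le b'\le2$ and $g_m\ge f-1$. For bounded t with $0\le t-1\le(m-1)/2$, we also have $g_m'(t)\asymp t-1$ and $g_m(t)-f(t)+1\le(t-1)^2/(m-1)$. It follows that $x-N\asymp\sqrt{N(m+\nu)}$ and
$$\frac{\partial x}{\partial\nu}\asymp\sqrt{\frac N{m+\nu}},\qquad \int_0^\xi\frac{x_*-N+r}{x_*+r}\,dr=\nu+O\Big(1+\frac\nu m\Big).\tag{3}$$

We use the scales
$$w=\sqrt{N/\nu},\qquad\theta=\sqrt{\nu/m},\qquad\bar u=\nu^{3/2}/\sqrt{m+\nu}.$$
*In Lemmas 1 to 3, $\bar u$ is assumed to exceed a large enough constant.* With $V(t)=(t-a)^2/(4t)$, (3) then gives $\xi\asymp\bar uw$ and
$$E:=V(x)-m=\frac{\xi(\xi+4\sqrt{mN})}{4x}\asymp\nu,\qquad S:=\int_0^\xi\frac{\sqrt{r(r+4\sqrt{mN})}}{x_*+r}\,dr\asymp\bar u.\tag{4}$$

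Let $\varphi_k$ be the orthonormal Laguerre functions of parameter a. They solve
$$(t\varphi_k')'=(V-k-\tfrac12)\varphi_k.\tag{5}$$
The unordered eigenvalues have density $\Psi^2$, where $\Psi=\det(\varphi_{k-1}(\ell_i))_{k,i\le m}/\sqrt{m!}$. Hence the number of eigenvalues above x has mean
$$p=p(x)=\sum_{k<m}q_k,\qquad q_k=\int_x^\infty\varphi_k^2,$$
and second moment at most $p+p^2$. In particular $p/(1+p)\le\mathbb P(\ell_1\ge x)\le p$.

**Lemma 1.** *We have $p\asymp\sqrt m\,\nu^{-3/2}e^{-S}$, and $p(x+h)\le Cpe^{-ch/w}$ for $h\ge0$. If $\nu\le m$, then $q_k\le C\theta pe^{C\theta(k-m)}$ for $m\le k\le m+E/2-1$.*

*Proof:* Let $\kappa=k+\frac12\le m+E/2$ and $t_\pm=(\sqrt{\kappa+a}\pm\sqrt\kappa)^2$. Set
$$Q(t)=t(V(t)-\kappa)=\tfrac14(t-t_-)(t-t_+),\qquad S(\kappa,t)=2\int_{t_+}^t\sqrt{Q(r)}\,\frac{dr}r,$$
so that $S=S(m,x)$.

In the variable $y=\log t$, equation (5) reads $\partial_y^2\varphi_k=Q\varphi_k$. By the Liouville-Green theorem [14, Ch. 6, Thm. 2.1], a solution vanishing at infinity is a multiple of $Q^{-1/4}e^{-S(\kappa,t)/2}(1+\epsilon)$. Here $|\epsilon|\le e^{\mathcal V/2}-1$, where $\mathcal V=\int_y^\infty|Q^{-1/4}\partial_y^2Q^{-1/4}|\,dy$.

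Since V is convex, $x-t_+\ge E/(2V'(x))\ge c\xi$. For $t\ge x$ we therefore have
$$\mathcal V\le C\int_x^\infty\frac{r\,dr}{(r-t_+)^2\sqrt{Q(r)}}\le\frac{Cx}{(x-t_+)\sqrt{Q(x)}}\le\frac C{\bar u}.$$
The multiple is found by letting $t\to\infty$. Indeed $\varphi_k(t)^2\sim t^{2k+a}e^{-t}/(k!(k+a)!)$, while
$$S(\kappa,t)=t-(a+2\kappa)\log t+\kappa\log\frac\kappa e+(\kappa+a)\log\frac{\kappa+a}e+o(1).$$
Stirling's formula now gives, uniformly in k and a,
$$\varphi_k(t)^2\asymp Q(t)^{-1/2}e^{-S(\kappa,t)},\qquad t\ge x .$$

The derivative $\partial_tS(\kappa,t)$ is increasing and at least $c/w$ on $[x,\infty)$. This proves the bound on $p(x+h)$. As V varies by $O(E/\bar u)$ on $[x,x+Cw]$, integration also gives $q_k\asymp(V(x)-\kappa)^{-1}e^{-S(\kappa,x)}$.

Finally $\partial_\kappa S(\kappa,x)=-2\vartheta(\kappa)$, where $\sinh^2\vartheta(\kappa)=x(V(x)-\kappa)/(\kappa(\kappa+a))$. The function $\vartheta$ decreases, and $\sinh\vartheta(m)\asymp\theta$. Summing a geometric series yields $p\le Ce^{-S}/(E\theta)$. The terms with $m-1-k\le1/\theta$, for which $\sinh\vartheta(\kappa)\asymp\theta$, give the matching lower bound. The bound on $q_k$ follows from $\vartheta(\kappa)\le C\theta$ for $\kappa\ge m$. ∎

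**Lemma 2.** *We have $u\asymp\bar u$, and $\alpha\asymp p$ if $\nu\le m$. The function $H(y)=-\log\mathbb P(NT\ge y)$ is convex, and $H'(x)\asymp1/w$. In particular, moving x by $O(w)$ changes $\alpha$ by a bounded factor, and $\nu\,\alpha(m,N,\nu)$ decreases in $\nu$.*

*Proof:* The independence of T and $\Theta$ gives $\alpha\le3p$.

Suppose $\nu\le m$. Then
$$e^{-H(x-h)}\le Cp(x)e^{Ch/w},\qquad h\ge0.$$
For $h\le\xi/2$ this follows from Lemma 1. For $h>\xi/2$ the right-hand side exceeds 1 if C is large.

We apply this bound at $x'=x(1+L/\sqrt{mN})$ and use $\mathbb P(\ell_1\ge x')=\mathbb E\,e^{-H(Nx'/\Theta)}$. This gives
$$\tfrac12p(x')\le\alpha+Cp(x')\,\mathbb E\big[e^{C(\Theta-N)/w};\ \Theta>N+L\sqrt{N/m}\big].$$
Now $w\ge\sqrt{N/m}$, and $(\Theta-N)/\sqrt{N/m}$ is a standardized Gamma$(mN)$ variable. The expectation is thus uniformly small for a large fixed L. Hence $\alpha\ge p(x')/4\ge cp$.

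Suppose $\nu>m$. The event $NT\ge x$ occurs if $W_{11}\ge N+C\sqrt{N\nu}$ and $\sum_{i\ge2}W_{ii}\le(m-1)N$. These two sums are independent Gamma variables, so $\alpha\ge e^{-C\nu}$. In both cases $u\asymp\bar u$.

The vector $(\ell_i/\Theta)$ has density proportional to $\prod y_i^a\prod_{i<j}(y_i-y_j)^2$ on the convex set $\{y_1>\dots>y_m>0,\ \sum y_i=m\}$. This density is log-concave, so H is convex by Prékopa's theorem [15].

Compare $H'(x)$ with the slopes of the chords joining x to $x(m,N,2\nu)$ and to $x(m,N,\nu/L)$, for a large fixed L. By (3) and $u\asymp\bar u$, both slopes are of order $\bar u/\xi\asymp1/w$. Finally, $\partial u/\partial\nu\asymp\bar u/\nu$, and so $\partial u/\partial\nu>1/\nu$. ∎

### B. Pure noise, nested matrices

All matrices $\mathbf X$ are now upper left corners of one infinite Gaussian array. We first show that a stretch over which $\log(mN)$ grows by about $1/\nu$ counts as a single trial.

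**Lemma 3.** *There is $\varepsilon\in(0,1/2)$ with the following property. Fix $L\ge0$. Let $(m_i,N_i)$ be a finite sequence starting at $(m,N)$, nondecreasing in both coordinates, with $\log\frac{m_iN_i}{mN}\le\varepsilon/\nu$. Then*
$$\mathbb P\big(N_iT_i\ge x(m_i,N_i,\nu)-Lw\text{ for some }i\big)\le C\alpha(m,N,\nu).$$

*Proof:* The event that i is the first such index is invariant under scaling of the i-th matrix. It is therefore independent of $\Theta_i$. At the cost of a factor 3, we may add the condition $\Theta_i\ge N_i$ to the i-th event.

*Case $\nu>m$.* Then $m_i=m$ for all i. The values of $g_m$ at the thresholds $x(m,N_i,\nu)/N_i$ differ by $O(1/N)$, so these thresholds differ by $O(w/N)$. Take $t_0=(x-C'w)/N$ with $C'$ large. Each of the events then implies $U_{N_i}\ge w/N$, where
$$U_n=\big(\ell_1(\mathbf W_n)-t_0\operatorname{Tr}\mathbf W_n/m\big)/n$$
and $\mathbf W_n$ is built from the first n columns.

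This is a convex function of the reversed martingale $\mathbf W_n/n$. Doob's inequality and Lemma 2 bound the probability by
$$\frac Nw\,\mathbb E(U_N)_+=\frac Nw\,\mathbb E(T-t_0)_+\le C\alpha .$$

*Case $\nu\le m$.* Refine the sequence so that each step adds one column or one row. Let $D_j$ be the value of $\ell_1-x_*$ at step j. Along the sequence, the integrands in (3) and (4) change by factors $1+O(1/\nu)$. Hence $\xi$ changes by $O(\xi/\nu)=O(w)$ and S by $O(1)$.

It thus suffices to bound $\mathbb P(\max_jD_j\ge\xi_0)$, where $\xi_0=\xi-C'w$. By Lemmas 1 and 2, at every step the mean number of eigenvalues above $x_*+\xi_0-2w$ is $O(\alpha)$. Writing $\Omega_j=\{D_j\ge\xi_0-w\}$, we also have $\mathbb P(\Omega_j)\le C\alpha$ and $\mathbb E[D_j;\Omega_j]\le C\xi\alpha$.

We first control the interaction of $\ell_1$ with the other eigenvalues. At a given step, set
$$s_i=\partial_i\log\Psi^2=\frac a{\ell_i}-1+\sum_{k\ne i}\frac2{\ell_i-\ell_k},\qquad \chi_i=-\partial_is_i=\frac a{\ell_i^2}+\sum_{k\ne i}\frac2{(\ell_i-\ell_k)^2}.$$
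Let $\psi$ increase smoothly from 0 to 1 between $x_*+\xi_0-2w$ and $x_*+\xi_0-w$, with $|\psi'|\le C/w$ and $|\psi''|\le C/w^2$. We expand $\Psi$ along the variable $\ell_i$ and integrate by parts using (5). Since $V>m$ on the support of $\psi$, we get
$$\sum_i\mathbb E[\ell_i\psi(\ell_i)s_i^2]=4\sum_{k<m}\int t\psi\varphi_k'^2\le2\sum_{k<m}\int(t\psi')'\varphi_k^2\le\frac{CN\alpha}{w^2}.$$
Moreover $\partial_i^2(\Psi^2)=(s_i^2-\chi_i)\Psi^2$, so $\sum_i\mathbb E[\psi(\ell_i)(s_i^2-\chi_i)]=\sum_i\mathbb E\,\psi''(\ell_i)$. Therefore
$$\mathbb E[s_1^2+\chi_1;\ \Omega_j]\le C\alpha/w^2.\tag{6}$$

One step adds an independent Gaussian rank one matrix to $\mathbf X\mathbf X^*$ (new column) or to $\mathbf X^*\mathbf X$ (new row). The increase $\delta$ of $\ell_1$ solves
$$|\zeta_1|^2=\delta B(\delta),\qquad B(\delta)=1-\sum_{i\ge2}\frac{|\zeta_i|^2}{\ell_1+\delta-\ell_i}.$$
Here the $\zeta_i$ are i.i.d. $\mathcal{CN}(0,1)$ given the past. For a new row, the sum includes the $N-m$ zero eigenvalues.

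Let h be the increase of $x_*$, and put $\delta_0=h|\zeta_1|^2$ and $Z=(\delta_0-\delta)_+$. Then
$$D_{j+1}-D_j\ge h(|\zeta_1|^2-1)-Z.\tag{7}$$
Since B increases, $Z\le h\delta_0(B(\delta_0)-1/h)_+$. We also have
$$B(\delta_0)\le B(0)+\delta_0\sum_{i\ge2}\frac{|\zeta_i|^2}{(\ell_1-\ell_i)^2}.$$
Given the past, $B(0)$ has variance at most $\chi_1$ and mean $(1\pm a/\ell_1-s_1)/2$, with sign + for a column and − for a row. With the same sign, differentiating $x_*$ shows that $1/h=(1\pm a/x_*)/2+O((mN)^{-1/2})$. Consequently, on $\Omega_j$,
$$\mathbb E[Z\mid\text{past}]\le Ch^2\Big(|s_1|+\sqrt{\chi_1}+h\chi_1+\frac{D_j}N+\frac1{\sqrt{mN}}\Big).$$
Because $\nu\le m$, we have $h\le C\sqrt{N/m}\le Cw$ and $\xi/N\le C/w$. With (6) and the Cauchy-Schwarz inequality, this gives $\mathbb E[Z_j;\Omega_j]\le Ch_j^2\alpha/w$. Also $h^2\le C$ for a column and $h^2\le CN/m$ for a row, so $\sum h_j^2\le C\varepsilon w^2$.

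Suppose that D reaches $\xi_0$. By (7), one of three events occurs.

- The final value of D is at least $\xi_0-w$. This has probability $O(\alpha)$.
- We have $\sum_jZ_j\mathbb 1_{\Omega_j}\ge w/2$. This has probability $O(\alpha)$ by Markov's inequality.
- The martingale with increments $h(|\zeta_1|^2-1)$, started when D first reaches $\xi_0$, falls below $-w/2$.

By Kolmogorov's inequality, the third event has conditional probability at most $C\varepsilon$. We choose $\varepsilon$ so that this is at most 1/2, and obtain $\mathbb P(\max D_j\ge\xi_0)\le C\alpha$. ∎

For a real square integrable function F of the spectrum of $\mathbf W$, let $F_R$ be its component in the Wiener chaos of order 2R. The symbol $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 4.** *Let F and F′ be such functions at sizes $(m,N)$ and $(m',N')$, with $m'\le m$ and $N'\le N$. Then*
$$\mathbb E[FF']\le\sum_{R\ge0}\rho_R\|F_R\|\,\|F_R'\|,\qquad\rho_R^2=\prod_{j=0}^{R-1}\frac{(m'+j)(N'+j)}{(m+j)(N+j)}.$$

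*Proof:* Let $\mathcal P_R$ be the space of holomorphic polynomials in $\mathbf X$ that are homogeneous of degree R. The chaos of bidegree $(R,R')$ is isometric to $\mathcal P_R\otimes\overline{\mathcal P_{R'}}$. Conditional expectation given the smaller corner acts on each factor as the projection onto polynomials in that corner [16, Ch. 4].

The function F is invariant under $U(m)\times U(N)$. Hence only $R=R'$ occurs, and $F_R$ is identified with an operator on $\mathcal P_R$ commuting with this group, with the Hilbert-Schmidt norm.

By $GL_m\times GL_N$ duality [17], $\mathcal P_R$ is a sum of inequivalent irreducible spaces $\mathcal P_\varpi$, indexed by the partitions $\varpi$ of R with at most m rows. Each is generated by a product of leading principal minors. The hook content formula gives
$$\dim\mathcal P_\varpi=\prod_{(i,j)\in\varpi}\frac{(m+j-i)(N+j-i)}{\mathrm{hook}(i,j)^2}.$$

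By Schur's lemma, $F_R$ is scalar on each $\mathcal P_\varpi$. The corresponding space $\mathcal P'_\varpi$ of the corner is either zero or generated by the same product of minors, so it lies in $\mathcal P_\varpi$. Conditional expectation thus multiplies $\|F_R\|^2$ by at most $\max_\varpi\dim\mathcal P'_\varpi/\dim\mathcal P_\varpi$.

In a nonzero ratio, each factor increases with the content $j-i$. When the boxes are read row by row, the n-th has content at most $n-1$. The maximum is therefore $\rho_R^2$. Orthogonality of the chaoses and the Cauchy-Schwarz inequality conclude the proof. ∎

Since $\rho_R$ is nonincreasing, we have in particular, for every r,
$$\mathbb E[FF']\le\|F'\|\big(\|F_0+\dots+F_r\|+\rho_r\|F\|\big).\tag{8}$$

**Proposition 1.** *Assume (A1), and let $0<\nu_N\le\sqrt N$ be nondecreasing. Write $T_N$, $x_N$ and $\alpha_N$ for the quantities above at $(m(N),N,\nu_N)$. Fix $L\ge0$, and set $d_N=L\sqrt{N/(m+\nu_N)}+N^{1/5}$.*

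*If $\sum\alpha_N\min\{1,\nu_N\Delta_N\}$ converges, then w.p.1, $NT_N<x_N-d_N$ for all large N. If it diverges, then w.p.1, $NT_N>x_N+d_N$ infinitely often.*

*Proof:* Let $\tau_N=\log(m(N)N)$. We may replace $\Delta_N$ by the comparable quantity $\tau_N-\tau_{N-1}$. The event in the second assertion is invariant under finite permutations of the columns. By the Hewitt-Savage law, it suffices to show that it has positive probability.

*Step 1: reduction to $\bar u_N\to\infty$.* If this fails, then $\nu_N\le Cm^{1/3}$ along a subsequence. For every large fixed $L'$, Lemma 2 gives $\alpha(m,N,L'm^{1/3})\ge c(L')>0$.

For N in the subsequence, we thus have $\alpha_n\ge c$ whenever $0\le\tau_N-\tau_n\le1$. The increments $\Delta_n$ at these times sum to at least 1, so the series diverges. Moreover, (3) gives $x(m,N,L'm^{1/3})>x_N+d_N$ for $L'$ large. The second conclusion then follows from Fatou's lemma.

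From now on $\bar u_N\to\infty$. Note that $d_N=O(w_N)$.

*Step 2: blocks.* Starting from a large $n_0$, let $n_{j+1}$ be the first n with $\tau_n-\tau_{n_j}>\varepsilon/\nu_{n_j}$. We claim that the series converges if and only if $\sum_j\alpha_{n_j}$ does.

For $n_j<n<n_{j+1}$, Lemmas 2 and 3 give
$$\nu_n\alpha_n\le\nu_{n_j}\alpha(m(n),n,\nu_{n_j})\le C\nu_{n_j}\alpha_{n_j}.$$
The block $[n_j,n_{j+1})$ therefore contributes $O(\alpha_{n_j})$ to the series.

Conversely, put $N=n_{j+1}$. The times n with $0\le\tau_N-\tau_n\le\varepsilon/\nu_N$ lie in $(n_j,N]$, and their increments $\Delta_n$ sum to at least $\varepsilon/\nu_N$. For each of them, the same lemmas give
$$\alpha_n\min\{1,\nu_n\Delta_n\}\ge\alpha(m(n),n,\nu_N)\min\{1,\nu_N\Delta_n\}\ge c\,\alpha_N\min\{1,\nu_N\Delta_n\}.$$
Together they contribute at least $c\alpha_N$, which proves the claim.

The first assertion now follows from Lemma 3, the monotonicity of $\nu_N$ and the Borel-Cantelli lemma.

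*Step 3: second moment.* Suppose that $\sum\alpha_{n_j}=\infty$. Discard the indices with $u_{n_j}>2\log n_j$, whose contribution is finite. Call a remaining index of type I if $\nu\le\gamma m$, and of type II otherwise. The small constant $\gamma\le1$ is chosen below. The sum diverges over at least one type.

Let $\mathcal E_j=\{NT_N>x_N+d_N,\ \Theta_N\ge N\}$ at $N=n_j$. By Lemma 2, $\mathbb P(\mathcal E_j)\asymp\alpha_{n_j}$. Take $i<j$ of the same type, and mark the quantities at time $n_i$ with primes. We show that
$$\mathbb P(\mathcal E_i\cap\mathcal E_j)\le C\alpha\alpha'+C\sqrt{\alpha\alpha'}\,e^{-c\sqrt{j-i}}.\tag{9}$$
Since $2\sqrt{\alpha\alpha'}\le\alpha+\alpha'$, the Kochen-Stone lemma [18] then implies that infinitely many $\mathcal E_j$ occur with positive probability.

*Type I.* Let F count the eigenvalues above x, and define F′ likewise. Then $\mathbb 1_{\mathcal E_j}\le F$ and $\|F\|^2\le C\alpha$.

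Divide by $\Psi$ the normalized determinants built on $\varphi_{k_1},\dots,\varphi_{k_m}$, with $k_1<\dots<k_m$. This gives an orthonormal basis of symmetric polynomials in the $\ell_i$, of degrees $R=\sum k_i-m(m-1)/2$. Averaging over $U(m)\times U(N)$ shows that an element of degree R is orthogonal to all polynomials in $(\mathbf X,\bar{\mathbf X})$ of degree below 2R. It therefore lies in the chaos of order 2R.

Apart from $\Psi$ itself, the expansion of $F\Psi$ involves only determinants in which one index $k<m$ is replaced by an index $k+R\ge m$. The corresponding coefficient is $\pm\int_x^\infty\varphi_k\varphi_{k+R}$. Hence $F_0=p$, and Lemma 1 gives
$$\|F_R\|^2\le\sum_{k=m-R}^{m-1}q_kq_{k+R}\le C\theta\alpha^2e^{C\theta R},\qquad1\le R\le r:=\lfloor c_1\nu\rfloor.\tag{10}$$
As $\theta\nu\asymp u$, we can take $c_1$ small enough that $\|F_0+\dots+F_r\|^2\le C\alpha^{3/2}$. These constants do not depend on $\gamma$.

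Let $\Delta=\tau-\tau'$. The definition of the blocks gives $\nu\Delta\ge\varepsilon(j-i)$. For $R\le m$, we have $\rho_R\le\exp(-R\min\{\Delta,1\}/8)$. Choose $C_1$ large, and set $\gamma=C_1^{-2}$.

Suppose $\Delta\ge C_1\theta$. Then $\min\{\Delta,1\}\ge\frac12C_1\max\{\theta,\theta'\}$. Indeed, $\theta$ and $\theta'$ are at most $1/C_1$, and $\theta'\le2\theta$ when $\Delta\le1$. By (10),
$$\sum_R\rho_R\|F_R\|^2\le C\alpha^2+C\alpha\rho_r\le C\alpha^2,$$
and likewise for F′. Lemma 4 and the Cauchy-Schwarz inequality give $\mathbb E[FF']\le C\alpha\alpha'$.

Suppose $\Delta<C_1\theta$. Then $\Delta<1$ and $j-i\le Cu$. Inequality (8) gives $\mathbb E[FF']\le C\sqrt{\alpha\alpha'}(\alpha^{1/4}+e^{-c\nu\Delta})$. In both cases (9) holds.

*Type II.* Here $u\asymp\nu$, $m\le Cu$, and $u_*:=\max\{u,u'\}\le Cu$. Let $F=\mathbb 1\{NT\ge x\}$, and define F′ likewise. Gaussian hypercontractivity [16, Ch. 5] gives, for $1<q\le2$,
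$$\|F_0+\dots+F_R\|\le(q-1)^{-R}\alpha^{1/q}.\tag{11}$$

Suppose $N'/N\le u_*^{-5}$. With $q=1+1/u_*$, (11) gives $\|F_R\|\le e\alpha u_*^R$, and likewise for F′. Since $u_*\le2\log N$, we have $\rho_R\le(2u_*^{-5})^{R/2}$ for $R\le\lceil u_*\rceil$. In Lemma 4, these degrees contribute $O(\alpha\alpha')$. The other degrees contribute at most $\rho_{\lceil u_*\rceil}\le e^{-2u_*}\le\alpha\alpha'$.

Suppose $N'/N>u_*^{-5}$. Each passage from one block to the next either increases m, or increases $\log N$ by at least $\varepsilon/\nu$. Thus
$$j-i\le m-m'+\varepsilon^{-1}\nu\log(N/N')\le Cu^2 .$$
Take $r=\lfloor u/10\rfloor$. With $q=4/3$, (11) gives $\|F_0+\dots+F_r\|\le\alpha^{5/8}$. As $cm\le r\le N$,
$$\rho_r\le e^{-c(m-m')-cu(1-N'/N)}\le e^{-c\min\{j-i,\,u\}} .$$
Now (8) gives (9). ∎

### C. Adding a fixed number of sources

Take $\sigma=1$, without loss of generality. Appending a zero coordinate maps $\ker\mathbf A_M^*$ into $\ker\mathbf A_{M+1}^*$, so these spaces admit nested orthonormal bases. In these bases, the projection of $\mathbf Y_N$ on $\ker\mathbf A_M^*$ is the $m\times N$ corner $\mathbf X$ of one infinite Gaussian array.

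The projection on the signal subspace is $\mathbf Y_1=\mathbf\Lambda^{1/2}\mathbf X_1$, where $\mathbf X_1$ is a standard $K\times N$ Gaussian matrix independent of $\mathbf X$. By (A2), $\mathbf\Lambda\ge(1+\sqrt{c_N}+\delta)\mathbf I$ for some fixed $\delta>0$.

**Lemma 5.** *Under (A1)-(A3), w.p.1 for all large N,*
$$\hat K_N\ge K\qquad\text{and}\qquad N\,|\hat\lambda_{K+1}/\bar\lambda_K-T_N|<N^{1/5}.$$

*Proof:* The case $K=0$ is trivial. The probabilistic estimates below hold w.p.1 for large N. They follow from Gaussian tail bounds, the Marchenko-Pastur theorem and $\ell_1/N-(1+\sqrt{c_N})^2\to0$ (see [19]).

Write $\mu_i=N\hat\lambda_i$. Interlacing gives $\mu_{K+i}\le\ell_i\le\mu_i$. For the second assertion, it therefore suffices to prove
$$\mu_{K+1}\ge\ell_1-N^{1/6},\qquad\sum_{i>K}\mu_i\ge m(\Theta-N^{1/6}).\tag{12}$$
For the first, note that $\mu_K\ge\varrho\,\Theta$ implies
$$\hat\lambda_{k+1}/\bar\lambda_k\ge\frac{(M-k)\varrho}{(K-k)\varrho+m},\qquad k<K.\tag{13}$$
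We fix a small constant $c_0=c_0(\delta,K)$.

*Case $c_N\le c_0$.* Then $\mathbf Y_1\mathbf Y_1^*\ge(1+\delta/2)N\mathbf I$ and $\ell_1\le(1+\delta/4)N$. Let $\mathbf P$ be the projection on the range of $\mathbf X_1^*$. For $z\le\ell_1$, the Schur complement of the positive block $\mathbf Y_1\mathbf Y_1^*-z$ in $\mathbf Y_N\mathbf Y_N^*-z$ is at least $\mathbf W-C\mathbf X\mathbf P\mathbf X^*-z$. Counting positive eigenvalues shows that $\mu_{K+i}$ is at least the i-th eigenvalue of $\mathbf W-C\mathbf X\mathbf P\mathbf X^*$.

The projection $\mathbf P$ is uniformly distributed and independent of $\mathbf X$. Hence $\|\mathbf P\mathbf v\|^2\le C\log N/N$ for each of the m right singular vectors $\mathbf v$ of $\mathbf X$, and (12) follows.

Moreover, (13) holds with $\varrho=1+\delta/3$, and its right-hand side is at least some $t_1(\delta,K)>1$. We choose $c_0$ so that $b(c_0)<f(t_1)-1$. Then (1) gives $\hat K_N\ge K$.

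*Case $c_N>c_0$.* The second part of (12) holds because $\sum_{i>K}\mu_i\ge m\Theta-K\ell_1$ and $\ell_1=O(m)$.

Fix a small $\epsilon>0$. Let $\mathbf G\le\mathbf X^*\mathbf X$ be obtained by capping at $\ell_1-\epsilon N$ all eigenvalues except the largest. By Schur complements, the number of eigenvalues of $\mathbf G+\mathbf Y_1^*\mathbf Y_1$ above z equals that of $\mathbf G$, plus the number of positive eigenvalues of
$$\mathbf X_1(z-\mathbf G)^{-1}\mathbf X_1^*-\mathbf\Lambda^{-1}.\tag{14}$$

Take $z=\ell_1-N^{1/6}$ or $z=\ell_1+\epsilon N$. The largest eigenvalue of $\mathbf G$ contributes $o(1)$ to the first term of (14). Setting $\ell_i=0$ for $i>m$, the other eigenvalues contribute at least
$$\Big(\sum_{i=2}^N\frac1{\ell_1+2\epsilon N-\ell_i}-o(1)\Big)\mathbf I\ \ge\ \Big(\frac1{1+\sqrt{c_N}}-C\sqrt\epsilon-o(1)\Big)\mathbf I .$$
Thus (14) is positive definite if $\epsilon$ is small. The first choice of z completes (12). The second gives (13) with $\varrho=(1+\sqrt{c_N})^2+\epsilon/2$. Since $m\to\infty$ in this case and $\eta_N\to0$, (1) yields $\hat K_N\ge K$. ∎

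## IV. Consistency of LP methods

**Theorem 1.** *Assume (A1)-(A3). If (2) holds, then w.p.1, $\hat K_N=K$ for all large N. Otherwise, w.p.1, $\hat K_N>K$ for infinitely many N.*

*If M is constant, or if $M\asymp N$ with bounded increments, condition (2) is equivalent to $\sum_N\eta_N\alpha_N<\infty$.*

*Proof:* Put $\nu_N=\min\{N\eta_N,\sqrt N\}$. Lemma 2 gives $\alpha(m,N,\sqrt N)\le e^{-cN^{1/4}}$. The truncation therefore does not affect the convergence of the series. Moreover, w.p.1 only finitely many N satisfy both $N\eta_N>\sqrt N$ and $NT_N\ge x_N$.

By Lemma 5 and (1), for large N we have $\hat K_N\ge K$. The inequality is strict exactly when $N\hat\lambda_{K+1}/\bar\lambda_K\ge\tilde x_N$, where $Ng_m(\tilde x_N/N)=\pi_N(K)$.

By (A3) and (3), there is a constant L such that $\tilde x_N\ge x_N-L\sqrt{N/(m+\nu_N)}$. When $N\eta_N\le\sqrt N$, we also have $\tilde x_N\le x_N+L\sqrt{N/(m+\nu_N)}$. Both conclusions now follow from Proposition 1 and Lemma 5. In the two special cases, $\Delta_N\asymp1/N$. ∎

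When (2) fails, the proof gives $\hat J_N(K+1)>\hat J_N(K)$ infinitely often, so the global maximizer of $\hat J_N$ is inconsistent too. Sufficiency is proved here only for the first local maximum.

## V. Examples

In this section we assume (A1) and (A2), and evaluate the series in four situations.

**Corollary 1 (fixed array).** *Let M be constant. Let the price $\pi_N>0$ be independent of k, nondecreasing and $o(N)$. Then $\hat K_N$ is consistent if and only if*
$$\sum_N\frac1N\,\pi_N^{M-K-1/2}e^{-\pi_N}<\infty .$$
*For $\pi_N=\log\log N+\beta\log\log\log N$, this means $\beta>M-K+\frac12$.*

*Proof:* Assumption (A3) holds with $\nu=N\eta_N=\pi_N$. If $\nu$ is bounded, both series diverge. We may thus suppose that $\nu\to\infty$ and, by truncation, that $\nu\le\sqrt N$.

By Laplace's method, the density of $(\ell_i/\Theta)$ has a normalizing factor of order $N^{(m^2-1)/2}$. Substitute $y_1=t$ and $y_i=rz_i$ for $i\ge2$, with $r=(m-t)/(m-1)$. At $t=x/N$, the density of T is then of order
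$$N^{m-1/2}e^{-Ng_m(t)}\,\mathbb E\prod_{i\ge2}(t-rz_i)_+^2 ,$$
where $(z_i)$ is the normalized spectrum at size $(m-1,N-1)$.

The expectation is of order $(t-1)^{2m-2}$. The upper bound is the arithmetic-geometric mean inequality, and the lower bound follows from $z_i=1+O_{\mathbb P}(N^{-1/2})$. By Lemma 2, the hazard rate of T is of order $\sqrt{N\nu}$. Dividing the density by it gives $\alpha\asymp\nu^{m-3/2}e^{-\nu}$. ∎

**Corollary 2 (proportional growth).** *Let $M\asymp N$ with bounded increments. Take $P_N(k)=-\frac kM(b(c_N)+\eta_N)$, with*
$$\eta_N=\frac{c_N^{1/3}(2+\sqrt{c_N})}{(1+\sqrt{c_N})^{2/3}}\left(\frac{\log N+\beta\log\log N}{4N}\right)^{2/3}.$$
*Then $\hat K_N$ is consistent if and only if $\beta>2$.*

*Proof:* Differentiation shows that $M^{1/3}(2+\sqrt{M/N})(1+\sqrt{M/N})^{-2/3}$ increases in M and in N when $M<N$. Hence (A3) holds. Expanding (3) and (4) at $\xi=0$ gives $S=\frac13(\log N+\beta\log\log N)+o(1)$. By Lemmas 1 and 2, $\alpha_N\asymp e^{-S}/S$. Therefore $\eta_N\alpha_N\asymp N^{-1}(\log N)^{-(1+\beta)/3}$. ∎

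This margin depends on no unknown quantity. Its leading term agrees with the constant $(1/4)^{2/3}$ of [10], [11].

**Corollary 3 (intermediate growth).** *Let $M\to\infty$ with $M=o(N)$, and set $\mathcal T_N=\sum_{n\le N}\min\{1,M(n)^{1/3}\Delta_n\}$. For $\beta>0$, take $P_N(k)=-\frac kM(b(c_N)+\eta_N)$, with $\eta_N$ defined by*
$$\int_0^{N\eta_N}\sqrt{\frac r{r+2M}}\,dr=\beta\log\mathcal T_N .$$
*Then $\hat K_N$ is consistent if $\beta>1$ and inconsistent if $\beta<1$.*

*Proof:* We first show that, when $m\to\infty$, $m=o(N)$, $\nu\le\sqrt N$ and $\bar u\to\infty$,
$$u\sim S\sim\int_0^\nu\sqrt{\frac r{r+2M}}\,dr.\tag{15}$$
By (3), $\nu\sim\xi(\xi+4\sqrt{mN})/(2N)$. The second equivalence is then a change of variables in (4).

For $\nu\le m$, the first equivalence follows from $\alpha\asymp p$. For $\nu>m$, we use $\alpha\le3p$ and
$$\alpha\ge\mathbb P\big(\ell_1\ge x(1+\epsilon\xi/N)\big)-\mathbb P(\Theta\ge N+\epsilon\xi).$$
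The first probability is $e^{-S(1+O(\epsilon)+o(1))}$. The second is at most $e^{-c\epsilon^2m\nu}$, which is negligible. Letting $\epsilon\to0$ proves (15).

We have $\mathcal T_N\to\infty$ and $\mathcal T_N\le N$. The sequence $N\eta_N$ is nondecreasing, and lies between $cM^{1/3}$ and $CM^{1/3}\log\mathcal T_N$. The general term of (2) is therefore $\mathcal T_N^{-\beta+o(1)}(\mathcal T_N-\mathcal T_{N-1})$, and the result follows by comparison with an integral. ∎

In Corollary 3, the critical value of $N\eta_N$ is equivalent to $\log\log N$ as long as $M=o(\log\log N)$, and its form changes when $M\asymp\log\log N$. For $M=\lfloor N^s\rfloor$ with $0<s<1$, it is equivalent to $(\frac12M\log^2M)^{1/3}$.

The last example concerns the AIC. It is inconsistent for fixed M [2], but consistent under proportional growth when the sources are strong enough [3]. Theorem 1 locates the growth rate at which its overestimation stops.

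**Corollary 4 (AIC).** *Let $M=\lfloor AN^{3/7}(\log N)^{4/7}\rfloor$ with $A>0$, and take $P_N(k)=-k(2M-k)/(MN)$. Set*
$$A_*=\Big(\frac{9\sqrt3}{28}\Big)^{4/7}\approx0.716 .$$
*Then $\hat K_N$ is consistent if $A>A_*$ and inconsistent if $A<A_*$.*

*Proof:* The price is $2M-2k-1$, and $2M-Nb(c_N)=\frac23M^{3/2}N^{-1/2}+O(M^2/N)$. Thus (A3) holds with
$$N\eta_N=\tfrac23A^{3/2}N^{1/7}(\log N)^{6/7}.$$
By (15),
$$-\log\alpha_N\sim\frac{\sqrt2}3\,\frac{(N\eta_N)^{3/2}}{\sqrt M}\sim\frac{4A^{7/4}}{9\sqrt3}\log N .$$
The weights $\min\{1,n\eta_n\Delta_n\}$ sum to $N^{1/7+o(1)}$ over $N\le n<2N$. The series therefore converges if $4A^{7/4}/(9\sqrt3)>1/7$, and diverges if $4A^{7/4}/(9\sqrt3)<1/7$. ∎
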